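# Optimal incremental neural network approximation in $L_q$ for every finite $q$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider greedy algorithms which build a two-layer network by optimizing one hidden unit at a time, without refitting earlier units. Meir and Maiorov showed that such an algorithm is nearly optimal for the Sobolev class $W_2^r$ in $L_q$ when $q\le2$ and $r<d/2$, and asked whether incremental algorithms can be optimal for every $q$. We answer this affirmatively for all finite $q$ and all $r$ allowed by the embedding condition. For $q>2$ and $r\le d/2$, their iteration converges with a strictly larger exponent than the one they obtained. For smooth activation functions and $r>d/2$, a modified iteration attains the rate $n^{-r/d}$, with no logarithmic or $\varepsilon$ loss. A lower bound shows that no network with polynomially bounded weights, however it is trained, has a better exponent.

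## 1 Introduction and background

An incremental algorithm replaces the training of a large network by a sequence of problems in $d+2$ variables. The basic question is how much accuracy this costs. Jones [6] and Barron [1] obtained the rate $n^{-1/2}$ for targets in the convex hull of a bounded subset of Hilbert space. Donahue *et al.* [4] treated Banach spaces, and Barron *et al.* [2] treated interpolation classes.

For the Sobolev class $W_2^r$ in $d$ variables, Meir and Maiorov [11] proved the rate $n^{-r/d+\varepsilon}$ in $L_q$ when $q\le2$ and $r<d/2$. For $q>2$ their main result (Theorem 4.1 of [11]) gives a smaller exponent. None of its rates is faster than $n^{-1/2}$.

Later work has gone in two directions. The first concerns the existence of good networks. The rate $n^{-r/d}$ is known for many activation functions when the error norm is no stronger than the norm measuring smoothness [5][9][12][13]. For the activation $t_+^k$, Mao *et al.* [10] also obtained it for $W_2^r$ in $L_\infty$, at the particular value $r_k=k+(d+1)/2$.

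The second direction concerns greedy algorithms which refit *all* output weights after each step. Siegel and Xu [16] proved that the orthogonal greedy algorithm improves on $n^{-1/2}$ and is optimal in $L_2$ on the variation space of $t_+^k$. Its $L_q$ counterpart, the Chebyshev greedy algorithm, is analyzed in [8] and [18] on variation spaces and their interpolation spaces. By contrast, the pure greedy algorithm, which freezes all weights, does not even attain $n^{-1/2}$ for general dictionaries [7].

Our main contribution is an algorithm without refitting which attains the optimal exponent on $W_2^r$ for all $q<\infty$ and all admissible $r$ (Theorem 4.1, with Theorem 3.1 covering $q\le 2$). It needs only an upper bound on $r$, and does not need the final size of the network. For $q>2$ and general $r$, we know of no published greedy algorithm with this rate, even with refitting.

There are two new ingredients. First, we compare the greedy step with a random unit whose *pointwise* variance is adapted to the peaks of the target. Second, we relax the iteration towards an auxiliary network instead of towards zero. The auxiliary network is also built incrementally, and acts as a control variate.

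Several of the tools are classical. Comparison with a random unit goes back to Maurey, Jones and Barron. Our integral representation is a form of Radon inversion, as in [5][9][10]. The two-term moment bound is of Rosenthal's type [14]. Retaining the largest local pieces of a function, and sharing a budget among frequency bands, are standard in nonlinear approximation [3].

## 2 Problem statement

Let $K\subset\mathbf R^d$, $d\ge2$, be a bounded Lipschitz domain. We write $\|\cdot\|_q$ for the norm of $L_q(K)$ and $\|\cdot\|$ for that of $L_2(\mathbf R^d)$. For real $r>0$, $W_2^r$ is the unit ball of $H^r=H^r(K)$. For integer $s$ we use the inner product $(u,v)_{H^s}=\sum_{|k|\le s}\int_K\mathcal D^ku\,\mathcal D^kv$. The operator $P_N$ restricts the Fourier transform to $|\xi|\le N$. The notation $\lesssim$ hides constants which do not depend on $n$, on the frequency scales, or on the functions being approximated.

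We use two published facts about Lipschitz domains:

- There is a linear extension operator $\mathcal E$, bounded from $H^t(K)$ to $H^t(\mathbf R^d)$ for every $t\ge0$ [15].
- Multiplication by the indicator $1_K$ is bounded on $H^{1/4}(\mathbf R^d)$ [17].

We assume that some finite linear combination $\psi$ of translates of the activation function $\sigma$ satisfies
$$\int\psi\ne0,\qquad|\psi^{(l)}(t)|\le Ce^{-|t|/C}\quad(0\le l\le s),\tag{1}$$
with weak derivatives. This holds for every $s$ with the first difference of the logistic function or of $\tanh$, the second difference of the softplus function, or the Gaussian itself. For $t_+^k$ it holds with $s=k$, taking $\psi$ to be a B-spline. A *unit* is a function $g(x)=c\psi(a^Tx+b)$, and thus consists of a fixed number of $\sigma$-neurons.

Put $\Delta=(1/2-1/q)_+$ and $\delta=r-d\Delta$. The *embedding condition* is $\delta>0$. For $q\le2$ let $\gamma=r/d$. For $2<q<\infty$ let
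$$\gamma=\min\left\{\frac rd,\ \frac{\delta+\Delta}{\beta_1},\ \frac\delta{\beta_2}\right\},\qquad\beta_1=1+\frac{2(d-1)}q,\qquad\beta_2=\max\left\{\frac{2d}q-1,\ \frac{d-1}{q-1}\right\}.\tag{2}$$
Note that $0<\beta_2\le\beta_1-1$ and $\beta_1<d$. The first two entries of the minimum equal $\frac12+\frac{r-d/2}{d}$ and $\frac12+\frac{r-d/2}{\beta_1}$, and the third exceeds $\frac12+\frac{r-d/2}{\beta_2}$. Hence, for $q>2$, we have $\gamma=r/d$ exactly when $r\ge d/2$. The minimum is attained by two entries only at $r=d/2$ and at one smaller value of $r$. We call these two values *critical*.

Let $B=1+d/\beta_2$ if $q>2$ and $B=1$ otherwise, and fix $A\ge2B+2s+2$. Let $\mathcal H_n$ be the set of units with $|a|,|b|,|c|\le n^A$. The upper bounds remain valid for any larger set of units. Given constants $L,\kappa\ge1$, put
$$N_n=(1+n/L)^{1/d},\qquad\bar\alpha_n=1-\alpha_n=\frac\kappa{n+\kappa-1},\qquad J_N(u)=\|f-u\|_2^2+N^{-2s}\|u\|_{H^s}^2 .$$
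Here $J_N$ is the usual smoothing-spline criterion. It involves no derivatives of the target $f$.

**Incremental algorithm.** Set $u_0=h_0=0$. At stage $n\ge1$:

1. Set $u_n=u_{n-1}+g$, where $g\in\mathcal H_n$ minimizes $J_{N_n}(u_n)$ to within $n^{-A}$.
2. Set $h_n=\alpha_nh_{n-1}+\bar\alpha_nu_n+g'$, where $g'\in\mathcal H_n$ minimizes $\|f-h_n\|_q$ to within $n^{-A}$.

Thus $u_n$ is a sum of $n$ units, and $h_n$ a sum of $2n$ units, from $\mathcal H_n$. The *plain algorithm* omits step 1 and takes $u_n=0$ and $\kappa=1$. It is the greedy iteration of [11], with the above constraint on the weights.

We dispose of this constraint once and for all. Call a unit *tame* at stage $n$ if $|a|\lesssim n^B$ and $|c|\lesssim n^B(1+|b|)$. For large $n$, a tame unit with $|b|\le n^{B+1}$ lies in $\mathcal H_n$. If instead $|b|>n^{B+1}$, then $|a^Tx+b|\ge|b|/2$ on $K$. By (1), the unit and its derivatives up to order $s$ are then smaller on $K$ than any power of $1/n$, so it can be replaced by $0\in\mathcal H_n$. Comparison with $g=0$ also shows that $J_{N_n}(u_n)$ stays bounded. Consequently:

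**(T)** *For all large $n$, each step does as well as any tame unit, up to an additive error $2n^{-A}$.*

## 3 Upper bound for the $L_2$ norm

We first analyze step 1, in which a weight is never changed once it has been chosen. By Hölder's inequality, the result settles the case $q\le2$, with $u_n$ as the output.

**Theorem 3.1** *Let $0<r^*<s$. There is $L_0=L_0(K,\psi,s,r^*)$ such that, if $L\ge L_0$, then for all $0<r\le r^*$, $f\in W_2^r$ and $n\ge1$,*
$$\|f-u_n\|_2\lesssim n^{-r/d},\qquad\|u_n\|_{H^s}\lesssim n^{(s-r)/d}.$$

The proof uses two lemmas. The first expresses a band-limited function as the mean of a random unit.

**Lemma 3.2** *Let $N\ge1$, and let $v\in L_2(\mathbf R^d)$ have spectrum in $|\xi|\le2N$. There is a random unit $G$ with $\mathrm EG=v$ such that, for $x\in K$ and $|k|\le s$,*
$$\mathrm E|\mathcal D^kG(x)|^2\lesssim N^{d+2|k|}\|v\|^2,\qquad|G(x)|\lesssim N^{(d+1)/2}\|v\|.$$
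*Its parameters satisfy $|a|\lesssim N$ and $|c|\lesssim N^{(d+1)/2}\|v\|(1+|b|)$.*

**Proof** Choose $C_\psi\ge1$ so that $\hat\psi$ has no zero on $|t|\le2/C_\psi$, and put $\Lambda=C_\psi N$. Define a real function $w(\omega,y)$ on $S^{d-1}\times\mathbf R$ through its Fourier transform in $y$,
$$\hat w(\omega,t)=\tfrac12(2\pi)^{1-d}\,|t|^{d-1}\,\hat v(t\omega)/\hat\psi(t/\Lambda).\tag{3}$$
Fourier inversion and Plancherel's theorem, in polar coordinates, give
$$v(x)=\iint w(\omega,y)\,\Lambda\psi(\Lambda(\omega^Tx-y))\,dy\,d\omega,\qquad\iint w^2\lesssim N^{d-1}\|v\|^2 .$$

We describe the sampling in a form which will be reused. Let $V>0$ be a weight with $0<I=\iint w^2/V<\infty$, and let $p_0>0$ be a probability density. Draw $(\omega,y)$ from the density $p=\frac12\left(w^2/(IV)+p_0\right)$, and set
$$G(x)=\frac{w(\omega,y)}{p(\omega,y)}\,\Lambda\psi(\Lambda(\omega^Tx-y)).$$
Then $\mathrm EG=v$. From $w^2/p\le2IV$ and the inequality between the arithmetic and geometric means, we get
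$$\mathrm EG(x)^2\le2I\Lambda^2\iint V(\omega,y)\,\psi(\Lambda(\omega^Tx-y))^2\,dy\,d\omega,\qquad\frac{|w|}p\le\left(\frac{IV}{p_0}\right)^{1/2}.\tag{4}$$

Now take $V=1$ and $p_0$ proportional to $(1+|y|)^{-2}$. The first bound in (4) gives $\mathrm EG(x)^2\lesssim I\Lambda$, and the same computation for $\mathcal D^kG$ gives $I\Lambda^{1+2|k|}$. The second gives $|c|\lesssim\Lambda I^{1/2}(1+|y|)$, where $|y|\le|b|$. Finally, $(1+|y|)|\psi(\Lambda(\omega^Tx-y))|\lesssim1$ for $x\in K$, which gives the bound on $|G(x)|$. ∎

The second lemma shows that a single unit makes progress, unless $J_N$ is already small or consists mostly of the penalty.

**Lemma 3.3** *Let $0<\tau<1$ and $0<r<s$. There are $c_\tau=c_\tau(K,\psi,s)>0$ and $D<\infty$ with the following property. Suppose that $f\in W_2^r$, $u\in H^s$ and $N\ge1$, and that $J=J_N(u)$ satisfies $J\ge DN^{-2r}$ and $\|f-u\|_2^2\ge\tau J$. Then some unit $g$ satisfies*
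$$J_N(u+g)\le(1-c_\tau N^{-d})J .$$
*If $N=N_n$ and $J\lesssim1$, this unit is tame at stage $n$.*

**Proof** Put $\mu=N^{-2s}$, $[u,v]=(u,v)_{L_2}+\mu(u,v)_{H^s}$ and $\|v\|_*^2=[v,v]$. Then
$$J_N(u+g)=J-2\ell(g)+\|g\|_*^2,\qquad\ell(g)=(f-u,g)_{L_2}-\mu(u,g)_{H^s}.$$
Let $\epsilon>0$ be small. The function $f^*=P_N\mathcal Ef$ satisfies $J_N(f^*)\lesssim N^{-2r}$, so $J_N(f^*)\le\epsilon^2J$ if $D$ is large enough. For $e=(f^*-u)|_K$, the triangle and Cauchy–Schwarz inequalities give
$$\|e\|_*\le2\sqrt J,\qquad\|e\|_2\ge(\sqrt\tau-\epsilon)\sqrt J,\qquad|\ell(g)-[e,g]|\le\epsilon\sqrt J\,\|g\|_* .\tag{5}$$

We take $v=P_M\mathcal Ee$ as a direction of descent. Because of the boundary, $(e,v)_{H^s}$ may be negative, so $M$ must be chosen with care. Below, $C$ depends only on $K$ and $s$.

Let $z=(\mathcal D^k\mathcal Ee)_{|k|\le s}$. The multiplier property of $1_K$ gives
$$(e,v)_{H^s}=\int_Kz\cdot P_Mz\ \ge\int_{\mathbf R^d}(z-P_Mz)\cdot1_KP_Mz\ \ge-Ct_M,$$
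where
$$t_M=M^{1/2}\|z-P_Mz\|^2_{H^{-1/4}(\mathbf R^d)}+M^{-1/2}\|P_Mz\|^2_{H^{1/4}(\mathbf R^d)} .$$
For $M\ge1$ we have
$$t_M\le C\int|\hat z(\xi)|^2\min\left\{\frac M{1+|\xi|},\frac{1+|\xi|}M\right\}^{1/2}d\xi .$$
Hence the sum of $t_M$ over $M=1,2,4,\dots$ is at most $C\|e\|_{H^s}^2$. Among the first $\lceil1/\epsilon\rceil$ powers of two exceeding $N/\epsilon$, there is therefore an $M$ with
$$(e,v)_{H^s}\ge-C\epsilon\|e\|_{H^s}^2 .$$
For this $M$ we also have $\|v\|_*\le C\|e\|_*$ and $\|e-v\|_2\le CM^{-s}\|e\|_{H^s}\le C\epsilon\|e\|_*$. Together with (5), these bounds yield $\ell(v)\ge(\tau-C\epsilon)J$. Fix $\epsilon=\epsilon(\tau,K,s)$ so that $\ell(v)\ge\tau J/2$.

The ratio $M/N$ is now bounded, and $\|v\|\le C\sqrt J$. Lemma 3.2 provides $G$ with $\mathrm EG=v$ and $\mathrm E\|G\|_*^2\le C_\tau N^dJ$, where $C_\tau\ge1$ depends only on $\tau,K,\psi,s$. Thus, for $t>0$,
$$\mathrm EJ_N(u+tG)\le(1-t\tau+C_\tau t^2N^d)J .$$
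Take $t=\tau/(2C_\tau N^d)$, and let $g$ be a realization of $tG$ which is no worse than the mean. Tameness follows from the parameter bounds in Lemma 3.2. ∎

**Proof of Theorem 3.1** Take $\tau=1-r^*/s$ and $L_0=2s/c_\tau$. Write $Y_n=J_{N_n}(u_n)$, $J=J_{N_n}(u_{n-1})$ and $\rho=N_n/N_{n-1}$. Then $J\le Y_{n-1}$ and $\rho^{-d}=1-1/(n+L)$. For large $n$ there are three cases.

(i) If $J<DN_n^{-2r}$, we compare with $g=0$.

(ii) If $\|f-u_{n-1}\|_2^2<\tau J$, the decrease of the penalty coefficient is enough. Indeed,
$$Y_{n-1}=J+(\rho^{2s}-1)N_n^{-2s}\|u_{n-1}\|_{H^s}^2\ge\left(\tau+(1-\tau)\rho^{2s}\right)J\ge\rho^{2s(1-\tau)}J\ge\rho^{2r}J,$$
and we again compare with $g=0$.

(iii) Otherwise, Lemma 3.3 gives a tame unit which multiplies $J$ by at most
$$1-\frac{c_\tau L}{n+L}\le1-\frac{2s}{n+L}\le\rho^{-2sd}\le\rho^{-2r}.$$

In every case, (T) gives
$$N_n^{2r}Y_n\le\max\{D,\ N_{n-1}^{2r}Y_{n-1}\}+2n^{-A}N_n^{2r}.$$
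The last term is summable, and the initial values of $Y_n$ are bounded. Hence $Y_n\lesssim N_n^{-2r}$, which contains both assertions. ∎

## 4 Upper bound for general $L_q$ norms

We now state the main result.

**Theorem 4.1** *Let $2<q<\infty$ and $r>d\Delta$, and let $\gamma$ be given by (2). Suppose that one of the following holds.*

*(a) $r\le d/2$, condition (1) holds with $s=0$, and $h_n$ is generated by the plain algorithm.*

*(b) $r\le r^*<s$, and $h_n$ is generated by the two-step algorithm with $L\ge L_0$ and $\kappa>r^*/d$.*

*Then for all $f\in W_2^r$ and $n\ge1$,*
$$\|f-h_n\|_q\lesssim n^{-\gamma},$$
*with an additional factor $(\log2n)^{3/2}$ at the two critical values of $r$. In particular, in case (b) the error is $O(n^{-r/d})$ whenever $r>d/2$.*

For the smooth activation functions listed after (1), $r^*$ may be arbitrarily large.

In our notation, the bound of [11] is $n^{-\delta/\beta_1+\varepsilon}$ for $r<d/2+\Delta$. The exponent $\gamma$ is strictly larger throughout that range. For example, when $d=6$, $r=2$ and $q=4$, it rises from $1/7$ to $3/14$.

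The theorem also does not follow by smoothing from an optimal result for $W_2^{r_k}$, such as the one in [10]. Balancing $N^{-\delta}$ against $n^{-r_k/d}N^{r_k-r}$ gives the chord of the concave function $r\mapsto\gamma$ over $[d\Delta,r_k]$. This chord lies strictly below $\gamma$ inside the interval.

The proof rests on the following notion. For real $m>0$, a random unit $G$ is an *$(m,\lambda)$-sampler* for $F\in L_q(K)$ if
$$\|F-\mathrm EG\|_q\le\lambda,\qquad\|\mathrm EG^2\|_{q/2}\le m\lambda^2,\qquad\mathrm E\|G\|_q^q\le m^{q-1}\lambda^q.\tag{6}$$
Samplers can be added. Suppose that $G_i$ is an $(m_i,\lambda_i)$-sampler for $F_i$, and let $m=\sum m_i$. Let $G=(m/m_i)G_i$ with probability $m_i/m$. Then
$$\mathrm EG=\sum\mathrm EG_i,\qquad\frac{\mathrm EG^2}m=\sum\frac{\mathrm EG_i^2}{m_i},\qquad\frac{\mathrm E\|G\|_q^q}{m^{q-1}}=\sum\frac{\mathrm E\|G_i\|_q^q}{m_i^{q-1}},$$
so $G$ is an $(m,\sum\lambda_i)$-sampler for $\sum F_i$.

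**Lemma 4.2** *In the setting of Theorem 4.1, let $n^\gamma\lambda_n$ be positive and nondecreasing. Suppose that for each $n\ge2$ the function $f-u_n$ has an $(n,\lambda_n)$-sampler $G$ such that $\bar\alpha_nG$ is tame. Then $\|f-h_n\|_q\lesssim\lambda_n$.*

**Proof** The choice $g'=\bar\alpha_nG$ leaves the residual $X+Z$, where
$$X=\alpha_n(f-h_{n-1})+\bar\alpha_n(f-u_n-\mathrm EG),\qquad Z=\bar\alpha_n(\mathrm EG-G).$$
Taylor's formula gives, pointwise,
$$|X+Z|^q\le|X|^q+q|X|^{q-2}XZ+C\left(|X|^{q-2}Z^2+|Z|^q\right).$$
Take expectations, which removes the linear term, and then integrate. By Hölder's inequality, (6) and $\bar\alpha_n\le\kappa/n$,
$$\mathrm E\|X+Z\|_q^q\le\|X\|_q^q+\frac Cn\left(\|X\|_q^{q-2}\lambda_n^2+\lambda_n^q\right).\tag{7}$$

In both cases of the theorem, $c_0=(\kappa-\gamma)/4$ is positive. Assume that $\|f-h_{n-1}\|_q\le D\lambda_{n-1}$. Since $\alpha_n\lambda_{n-1}/\lambda_n\le1-4c_0/n+O(n^{-2})$, there are $n_0$ and $D_0$ such that
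$$\|X\|_q\le D\lambda_n(1-2c_0/n)\qquad(n>n_0,\ D\ge D_0).$$
After increasing $D_0$, the right side of (7) is at most $(D\lambda_n)^q(1-c_0/n)$. Some realization of $g'$ therefore has error at most $D\lambda_n(1-c_0/(qn))$. Since $A>\gamma+1$, this margin absorbs the error in (T) when $n_0$ is large. Hence $\|f-h_n\|_q\le D\lambda_n$.

It remains to start the induction. For $n\le n_0$, the functions $f-u_n$ are uniformly bounded in $H^r\subset L_q$. Comparison with $g'=0$ then bounds $\|f-h_n\|_q$ uniformly for these $n$, and we choose $D$ accordingly. ∎

We next construct samplers for a single frequency band. Define
$$\phi(N,m)=\begin{cases}N^{d/2}m^{-1/2},&m\ge N^{\beta_1},\\[2pt] N^{d\Delta}\,(mN^{-\beta_2})^{-\Delta/(\beta_1-\beta_2)},&N^{\beta_2}<m<N^{\beta_1},\\[2pt] N^{d\Delta},&m\le N^{\beta_2}.\end{cases}$$
This function is continuous. Since $\Delta/(\beta_1-\beta_2)\le1/2$, it satisfies
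$$\phi(N,tm)\le t^{-1/2}\phi(N,m)\qquad(0<t\le1).\tag{8}$$

**Lemma 4.3** *Let $N\ge1$ and $\|v\|=1$. Suppose that the spectrum of $v$ lies in $N/2\le|\xi|\le N$, or in $|\xi|\le1$ if $N=1$. Then for every $m>0$, $v$ has an $(m,C\phi(N,m))$-sampler. This sampler is zero if $m<N^{\beta_2}$, and otherwise obeys the parameter bounds of Lemma 3.2.*

**Proof** If $m\le N^{\beta_2}$, take $G=0$ and use Bernstein's inequality $\|v\|_q\lesssim N^{d\Delta}$.

If $m\ge N^{\beta_1}$, take $G$ from Lemma 3.2. Then $\mathrm EG^2\lesssim N^d=m\phi^2$. Since $m\ge N$, we also have
$$\mathrm E\|G\|_q^q\lesssim N^{(d+1)(q-2)/2}N^d\le N^{dq/2}m^{q/2-1}=m^{q-1}\phi^q .$$

In the remaining range, define $M\in(1,N)$ by
$$m=(N/M)^{\beta_2}M^{\beta_1},\qquad\text{so that}\qquad\phi=(N^d/M)^\Delta.\tag{9}$$

*Retaining the peaks.* Fix a radial Schwartz function $\Phi$ such that $\hat\Phi$ is real, equals $1$ on $1/2\le|\xi|\le1$, and is supported in $1/4\le|\xi|\le2$. Put $\Phi_N=N^d\Phi(N\cdot)$, so that $v=\Phi_N*v$. Partition $\mathbf R^d$ into cubes $Q$ of side $1/N$. From $|v|^2\lesssim|\Phi_N|*|v|^2$ we get $\sum_Q\sup_Q|v|^2\lesssim N^d$.

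Let $\Omega$ be the union of the $\lceil M\rceil$ cubes with the largest suprema, and let $x_i$ be their centers. Outside $\Omega$ we have $|v|\lesssim(N^d/M)^{1/2}$. Interpolating this with $\|v\|=1$, we find that $v_1=\Phi_N*(v1_\Omega)$ satisfies
$$\|v-v_1\|_q\lesssim\|v1_{\Omega^c}\|_{L_q(\mathbf R^d)}\lesssim(N^d/M)^\Delta=\phi .$$
This is the first condition in (6) for any $G$ with mean $v_1$.

*Sampling near the peaks.* Apply the construction of Lemma 3.2 to $v_1$, with
$$V(\omega,y)=\max_i\,(1+N|y-\omega^Tx_i|)^{-2},\qquad p_0=V\Big/\iint V .$$
Clearly $\iint V\lesssim M/N$. We claim that $I=\iint w^2/V\lesssim N^{d-1}$. By (3),
$$w(\omega,y)=\int_\Omega v(x)\,N^d\chi(N(y-\omega^Tx))\,dx,$$
where $\chi$ is a fixed function whose Fourier transform is smooth and compactly supported away from $0$. Hence $\chi=\zeta^{(d)}$ for a Schwartz function $\zeta$.

Take a smooth partition of unity $\sum_{j\in\mathbf Z}\theta(\cdot-j)=1$, with $\theta$ supported in $[-1,1]$. Put $\chi_j=(\theta(\cdot-j)\zeta)^{(d)}$, and let $w=\sum w_j$ be the corresponding decomposition. We have
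$$|\hat\chi_j(t)|^2\lesssim(1+|j|)^{-6}\min\{1,|t|^{2d}\}\le(1+|j|)^{-6}|t|^{d-1}.$$
Since $\hat w_j(\omega,t)=N^{d-1}\hat\chi_j(t/N)\,\widehat{v1_\Omega}(t\omega)$, Plancherel's theorem gives $\iint w_j^2\lesssim(1+|j|)^{-6}N^{d-1}$. On the support of $w_j$ we have $V\gtrsim(1+|j|)^{-2}$. The claim follows from the triangle inequality.

*Moments.* Insert the bound $V(\omega,y)\le V(\omega,\omega^Tx)(1+N|y-\omega^Tx|)^2$ into (4). This gives
$$\mathrm EG(x)^2\lesssim N^dU(x),\qquad|G(x)|\lesssim|c|\lesssim(N^dM)^{1/2},$$
where
$$U(x)=\int_{S^{d-1}}V(\omega,\omega^Tx)\,d\omega\lesssim\min\Big\{1,\ \sum_i\frac1{N|x-x_i|}\Big\}.$$
In particular, $\|U\|_t\lesssim M/N$ for $1\le t<d$.

Take $t=\min\{q/2,\,d-1/2\}$. Since $U$ is bounded,
$$\|\mathrm EG^2\|_{q/2}\lesssim N^d(M/N)^{2t/q}=(N/M)^{2(d-t)/q}M^{\beta_1}\phi^2\le m\phi^2 .$$
The last step uses (9) and $2(d-t)/q=\max\{2d/q-1,\,1/q\}\le\beta_2$. Finally,
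$$\mathrm E\|G\|_q^q\lesssim(N^dM)^{q/2-1}N^d\|U\|_1\lesssim N^{d-1}M^{q-1}\phi^q\le m^{q-1}\phi^q ,$$
because $(d-1)/(q-1)\le\beta_2\le\beta_1-1$. This proves (6). ∎

**Proof of Theorem 4.1** Let $n\ge2$ and $R=\mathcal E(f-u_n)$. Write $R=\sum_NR_N$ over $N=1,2,4,\dots$, where $R_1=P_1R$ and $R_N=(P_N-P_{N/2})R$.

In case (b), Theorem 3.1 gives both $\|R_N\|\lesssim n^{-r/d}$ and $\|R_N\|\lesssim N^{-r}+N^{-s}n^{(s-r)/d}$. Hence
$$\|R_N\|\lesssim\max\{N,n^{1/d}\}^{-r}.$$
The series converges in $L_q$, since $\delta>0$. Writing $N=n^z$, put
$$\pi_N=\max\{N,n^{1/d}\}^{-r}\phi(N,n)=n^{-\Gamma(z)}.$$
The function $\Gamma$ is continuous and piecewise linear on $[0,\infty)$, and does not depend on $n$. Its initial slope is $-d/2$ and its final slope is $\delta$. Its only breakpoints are $1/d<1/\beta_1<1/\beta_2$, where it takes the three values appearing in (2). Thus $\min\Gamma=\gamma$.

In case (a) we have $\|R_N\|\lesssim N^{-r}$, and we put $\pi_N=N^{-r}\phi(N,n)$. This changes $\Gamma$ only on $[0,1/d]$, where the slope becomes $r-d/2\le0$. The minimum is again $\gamma$.

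Let $S=\sum_N\pi_N^{2/3}$. If $r$ is not critical, then $\Gamma$ has a unique minimizer $z_*$, and $\Gamma(z)\ge\gamma+c_1|z-z_*|$ for some $c_1>0$. The sum is then dominated by two geometric series, so $S\lesssim n^{-2\gamma/3}$. If $r$ is critical, there are $O(\log n)$ terms before the geometric tail $z\ge1/\beta_2$, so $S\lesssim n^{-2\gamma/3}\log n$.

Apply Lemma 4.3, rescaled, to each $R_N$ with $m_N=n\pi_N^{2/3}/S$, and add the samplers. By (8), we obtain an $(n,\lambda)$-sampler $G$ for $f-u_n$ with
$$\lambda\lesssim\sum_N(n/m_N)^{1/2}\pi_N=S^{3/2}.$$
Only bands with $m_N\ge N^{\beta_2}$ contribute nonzero units. For these, $N\le n^{1/\beta_2}$ and $\bar\alpha_nn/m_N\le\kappa$, so $\bar\alpha_nG$ is tame. Lemma 4.2, with $\lambda_n=Cn^{-\gamma}$ or $\lambda_n=Cn^{-\gamma}(\log2n)^{3/2}$, completes the proof. ∎

## 5 Lower bound

To show that nothing is lost in the exponent by working incrementally, we compare with arbitrary networks. Suppose that $\sigma$ is locally Lipschitz and that $\sigma'$ grows at most polynomially. Fix any $A>0$, and let $\mathcal N_n$ consist of all sums $\sum_{i=1}^nc_i\sigma(a_i^Tx+b_i)$ with $|a_i|,|b_i|,|c_i|\le n^A$. The outputs of our algorithms lie in such a class, with $O(n)$ neurons.

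**Theorem 5.1** *For $1\le q<\infty$, $r>d\Delta$ and $\varepsilon>0$,*
$$\sup_{f\in W_2^r}\ \inf_{h\in\mathcal N_n}\|f-h\|_q\gtrsim n^{-\gamma-\varepsilon}.$$

**Proof** We may take $n$ large. For each fixed $l$ and all $1\le j\le n$, rounding the parameters shows that the members of $\mathcal N_n$ with $j$ neurons have an $n^{-l}$-net in $L_\infty(K)$ of cardinality at most $n^{C_lj}$.

The entry $r/d$ follows from the usual entropy argument (cf. [9]). Sums of disjoint bumps give $2^{N^d/C}$ members of $W_2^r$ at mutual $L_1$ distance $\gtrsim N^{-r}$. If $N^d$ is a large multiple of $n\log n$, they outnumber the net. This gives the lower bound $(n\log n)^{-r/d}$.

Now let $q>2$, and let $\epsilon>0$ be small. We treat the other two entries together. Take
$$(\beta,M)=(\beta_2,1)\quad\text{or}\quad(\beta,M)=(\beta_1,\lfloor N^{1-\epsilon}\rfloor),$$
and define $N$ by $n=N^{\beta-(d+3)\epsilon}$.

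*The target.* Let $\{\omega_\nu\}$ be a maximal $1/N$-separated subset of $S^{d-1}$. Fix $\varphi\in C_c^\infty(K)$ with $0\le\varphi\le1$ and $\varphi=1$ near a closed ball $K_0$. Choose $x_1,\dots,x_M\in K_0$ such that:

- their mutual distances are at least $N^{\epsilon/d-1}$;
- each slab $\{j\le N\omega_\nu^Tx<j+1\}$, $j\in\mathbf Z$, contains fewer than $k$ of them, where $k>1+d/\epsilon$ is fixed.

Independent uniform points have these properties with failure probability $O(M^2N^{\epsilon-d}+N^d(M/N)^k)=o(1)$.

Fix $\zeta\in C_c^\infty(\mathbf R^d)$ with $(\Phi*\zeta)(0)=1$. For signs $e_i=\pm1$, to be chosen later, put
$$f_0(x)=\sum_ie_i\zeta(N(x-x_i)),\qquad\ell(F)=\sum_ie_i(\Phi_N*F)(x_i).$$
Since the points are separated,
$$\|f_0\|_{H^r}\lesssim M^{1/2}N^{r-d/2},\qquad\ell(f_0)=M+o(1),\qquad|\ell(F)|\lesssim M^{1-1/q}N^{d/q}\|F\|_{L_q(\mathbf R^d)}.$$
Suppose that some $h\in\mathcal N_n$ satisfies $\|f_0-h\|_q\le c_2(M/N^d)^{1/q}$, where $c_2>0$ is a small constant. Then $F=\varphi h$ satisfies
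$$\ell(F)\ge M/2,\qquad\|F\|_2\lesssim\|F\|_q\lesssim(M/N^d)^{1/q}.\tag{10}$$

*Separating directions.* A standard smooth angular partition of unity gives $\Phi_N=\sum_\nu k_\nu$, where $\hat k_\nu$ is supported in
$$\Theta_\nu=\{N/4\le|\xi|\le2N,\ |\xi/|\xi|-\omega_\nu|\le2/N\}.$$
These sets have bounded overlap. Each $\hat k_\nu$ is a smooth bump adapted to a box with sides of order $N,1,\dots,1$, so
$$|k_\nu(x)|\le C_lN(1+N|\omega_\nu^Tx|+|x|)^{-l}\qquad\text{for every }l .$$
Thus $\int|k_\nu|\lesssim1$, and the slab condition gives $\sum_i|k_\nu(x_i-x)|\lesssim N$.

Let $T_\nu F=((k_\nu*F)(x_i))_{i\le M}$. This vector depends only on the restriction of $\hat F$ to $\Theta_\nu$. The Cauchy–Schwarz inequality therefore gives $|T_\nu F|^2\lesssim N\int_{\Theta_\nu}|\hat F|^2$. Summing over $\nu$, and interpolating with the evident $L_\infty$ bound, we get
$$\sum_{\nu,i}|(k_\nu*F)(x_i)|^p\lesssim N\|F\|_p^p\qquad(2\le p<\infty).\tag{11}$$

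Let $g$ be a neuron of $h$ with direction $\omega=a/|a|$, chosen arbitrarily if $a=0$. Integration by parts orthogonally to $\omega$ gives
$$|\widehat{\varphi g}(\xi)|\le C_l\,n^C\,(1+\operatorname{dist}(\xi,\mathbf R\omega))^{-l}\qquad\text{for every }l .$$
Let $h_\nu$ be the sum of the neurons with $\operatorname{dist}(\omega_\nu,\mathbf R\omega)\le N^{\epsilon-1}$, and let $n_\nu$ be their number. It follows that
$$T_\nu F=T_\nu(\varphi h_\nu)+O(N^{-l})\ \text{ for every }l,\qquad n':=\sum_\nu n_\nu\lesssim N^{d\epsilon}n.\tag{12}$$

*The case $M=1$.* At most $n'$ indices $\nu$ have $n_\nu\ne0$. For $p=2$ and $p=q$, Hölder's inequality and (10)–(12) give
$$1\lesssim(n')^{1-1/p}N^{1/p-d/q}.$$
These two inequalities say that $n'\gtrsim N^{\beta_2}$.

*The case $M=\lfloor N^{1-\epsilon}\rfloor$.* We choose the signs, independently of $h$, so that
$$|e^TT_\nu(\varphi h')|\le C(j\log n)^{1/2}\,|T_\nu(\varphi h')|+N^{-d}$$
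for every $\nu$, every $j\le n$, and every $h'\in\mathcal N_n$ with $j$ neurons. For random signs, Hoeffding's inequality and a union bound give this with positive probability on all the nets simultaneously. If the nets are fine enough, the term $N^{-d}$ covers the passage to arbitrary $h'$.

Apply this inequality to each $h_\nu$ and sum over $\nu$. By Cauchy–Schwarz and (10)–(12),
$$M\lesssim(n'\log n)^{1/2}N^{1/2}(M/N^d)^{1/q}.$$
Hence $n'\log n\gtrsim M^{2-2/q}N^{2d/q-1}\gtrsim N^{\beta_1-2\epsilon}$.

In both cases $n\log n\gtrsim N^{\beta-(d+2)\epsilon}=nN^\epsilon$, which is false for large $n$. The distance from $f_0$ to $\mathcal N_n$ is therefore at least $c_2(M/N^d)^{1/q}$. Dividing by $\|f_0\|_{H^r}$ gives a lower bound of order $N^{-\delta}M^{-\Delta}$. This equals $N^{-\delta}$ in the first case and is at least $N^{-\delta-\Delta}$ in the second. Taking $\epsilon$ small gives the remaining two entries of (2). ∎

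## 6 Discussion

Theorems 3.1, 4.1 and 5.1 answer the question raised in [11]. For the standard smooth activation functions, optimizing one unit at a time gives the best approximation exponent on $W_2^r$ in every $L_q$, $q<\infty$, among networks with polynomially bounded weights. This exponent is $r/d$ when $q\le2$ or $r\ge d/2$. In the remaining range it is smaller, but the loss is due to the architecture and not to the greedy procedure.

The results have several limitations:

- As in [11], each step is a nonconvex problem in $d+2$ variables, which we assume is solved to the stated accuracy.
- For $t_+^k$, Theorem 4.1 requires $r\le d/2$ or $r<k$, so it does not reach the value $r_k$ treated by the refitting methods.
- The lower bound loses a factor $n^\varepsilon$ and restricts the size of the weights.

We do not know whether the logarithm at the two critical values of $r$ is necessary, or whether the smoothness penalty in step 1 can be dropped. The case $q=\infty$ is not treated here.
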